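# Matching a Beyond-Expert Policy on Every Reward: Optimal Imitation Learning with Excess Curiosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Curiosity-regularized imitation learning targets a policy that deliberately departs from the expert. Because the true reward is unknown, a learner inherits the performance of this target only by matching it on every candidate reward. We ask how fast this can be done, and determine the minimax rate in the number of episodes $T$, up to logarithms, for every norm defining a finite-dimensional reward class. The rate is given by an explicit two-point modulus of the norm. It is $T^{3/4}$ for maximum mean discrepancy, no norm of dimension at least two does better, and it is linear exactly when the norm is not strictly convex. We also show that matching the target conflicts with optimizing the objective that defines it. Regret $U$ and cumulative objective gap $W$ must satisfy $UW^2=\Omega(T^2)$, so every learner with an $O(\sqrt T)$ gap has linear regret. Our algorithm, Imitation Learning with Excess Curiosity (ILEC), attains the entire trade-off under general value function approximation.

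## 1 Introduction

Adversarial imitation learning seeks a policy that no reward in a class $\mathcal R$ can separate from the expert. To go beyond the expert, Zhao et al. (2025) add a curiosity reward, namely the prediction error of a model fitted to the demonstrations. Their algorithm, ILDE, targets the policy $\pi^*$ that minimizes the distance to the expert minus the weighted curiosity.

Their regret compares the learner with $\pi^*$ *under the same reward*, and then takes the worst reward. It is the right criterion when the true reward is unknown, since a small objective value certifies only the worst-case improvement over the expert. Without curiosity, the two criteria coincide. With curiosity they differ, which raises the following question.

*Can a learner match $\pi^*$ on all rewards at once, and is optimizing the objective the way to do it?*

The answer depends on how near-ties are resolved. Consider two policies with almost the same objective value. Suppose they depart from the expert in the same direction. Then the farther, more curious policy is almost as good as the other on every reward, whereas the nearer one is much worse on some reward. Such ties must be broken toward curiosity. If the directions differ, neither choice is safe, and only curvature of the distance can keep the two policies statistically distinguishable.

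We make the following contributions.

- In Section 3, we introduce a modulus $\omega$ that measures how unsafe a near-tie can be, together with a rate $\Psi(T)$ derived from it.
- In Section 4, we present ILEC and a matching lower bound. They show that $\Psi(T)$ is the minimax regret for every norm, and they identify the trade-off between regret and objective gap. We then compute $\Psi$ for standard norms. In particular, the $T^{2/3}$ rate stated for ILDE cannot hold for the regret as it is defined there.
- In Section 5, we give a single-phase algorithm for maximum mean discrepancy (MMD). Its regret is $\tilde O(T^{3/4}+\epsilon_ET)$, which is also optimal in the demonstration error $\epsilon_E$.

## 2 Related Work

**Guarantees for adversarial imitation learning.** Square-root rates for unregularized imitation are known in tabular MDPs (Shani et al., 2022) and under general function approximation (Xu et al., 2024). Zhou et al. (2026) obtain faster rates when both players are strongly regularized. These results bound a worst-case objective or a duality gap. Our lower bound shows that, with curiosity, an optimal bound of this type is incompatible with sublinear regret. The objective, the regret and the assumptions on demonstrations and value functions that we use are those of Zhao et al. (2025).

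**Vector-valued returns.** Our inner solver combines known methods: the dual approach to convex objectives (Agrawal & Devanur, 2014; Zahavy et al., 2021) and optimistic confidence sets (Jin et al., 2021). Shang et al. (2020) obtain a $T^{2/3}$ rate for bandits with vector losses measured relative to the best arm in each coordinate. Our comparator is a single unknown minimax policy, and the rate depends on the norm. The dominance relation behind our regret is the cone order of Bishop & Phelps (1963). Our increasing penalties are inspired by recursive regularization (Allen-Zhu, 2018).

**Moduli and trade-offs.** Describing minimax rates by a two-point modulus goes back to Donoho & Liu (1991). A continuum of regret exponents also occurs in partial monitoring (Lattimore, 2022). Our lower bound on $UW^2$ uses the mechanism of the trade-off between regret and estimation error (Simchi-Levi & Wang, 2023; Ma et al., 2026). Here both quantities are cumulative losses against the same policy.

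## 3 Preliminaries

We work in an episodic MDP with horizon $H$, a fixed initial state $s_1$, finitely many actions and unknown transitions $\mathbb P_h$. Policies may be mixtures of Markov policies, and $J(\pi,r)$ denotes the expected return. The learner plays $\pi^1,\dots,\pi^T$, where $T\ge2$, and observes the trajectories. We assume that the optimizers named below exist.

**Definition 3.1 (Reward class).** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and a known feature map with $\|\psi(s,a)\|\le1$. Let
$$\mathcal R=\{\langle\theta,\psi\rangle:\|\theta\|_*\le1\},\qquad \mu(\pi)=\mathbb E_\pi\sum_{h=1}^H\psi(s_h,a_h).$$

The integral probability metric induced by $\mathcal R$ is $\|\mu(\pi)-\mu(\pi')\|$. Every symmetric class of $[-1,1]$-valued rewards with finite-dimensional span has a closed convex hull of this form. The Euclidean norm gives MMD with a finite-rank kernel.

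**Curiosity.** The learner receives demonstrations of an expert $\pi^E$. A transition model $\hat{\mathbb P}$ is fitted to them under a loss $\mathcal L$ with values in $[0,1]$. As in ILDE, the learner can evaluate the curiosity reward
$$\mathcal L_h(s,a)=\mathbb E_{\hat s\sim\hat{\mathbb P}_h(\cdot|s,a),\ s'\sim\mathbb P_h(\cdot|s,a)}\,\mathcal L(\hat s,s').$$
Let $\mathrm{Int}(\pi)$ be its expected return. For $\lambda\ge0$, set
$$\ell(\pi,r)=J(\pi^E,r)-J(\pi,r)-\lambda\,\mathrm{Int}(\pi),\qquad \pi^*\in\arg\min_\pi\max_{r\in\mathcal R}\ell(\pi,r).$$

**Performance criteria.** The regret of Zhao et al. (2025) and the cumulative objective gap are
$$\mathrm{Regret}(T)=\max_{r\in\mathcal R}\sum_{t=1}^T\big[\ell(\pi^t,r)-\ell(\pi^*,r)\big],$$
$$\mathrm{Gap}(T)=\max_{r\in\mathcal R}\sum_{t=1}^T\ell(\pi^t,r)-T\max_{r\in\mathcal R}\ell(\pi^*,r).$$
To interpret the first, suppose the true reward is aligned with curiosity, in the sense that it equals $r+\lambda\mathcal L_h$ for an unknown $r\in\mathcal R$. Then $\pi^*$ is at least as good as the expert, because $\ell(\pi^*,r)\le-\lambda\,\mathrm{Int}(\pi^E)$. The regret is the largest amount of true return that the learner can lose relative to $\pi^*$.

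**Assumption 3.2 (Demonstrations).** The average feature sum $\hat\mu^E$ of the demonstrations satisfies $\|\hat\mu^E-\mu(\pi^E)\|\le\epsilon_E$.

**Assumption 3.3 (Strong realizability).** The learner has classes $\mathcal F_h$ of $[-H,H]$-valued functions such that $\mathbb P_hV\in\mathcal F_h$ for every $V:\mathcal S\to[-H,H]$.

**Definition 3.4 (Generalized Eluder dimension; Agarwal et al., 2023; Zhao et al., 2025).** For state-action pairs $o_1,\dots,o_T$, let
$$D_{h,t}^2=\sup_{f,f'\in\mathcal F_h}\frac{(f-f')^2(o_t)}{\sum_{i<t}(f-f')^2(o_i)+H^2},\qquad \dim_T(\mathcal F)=\frac1H\sum_{h=1}^H\sup_{o_1,\dots,o_T}\sum_{t=1}^T\min(1,D_{h,t}^2).$$

Let $\mathcal N_{\mathcal F}$ be the largest sup-norm covering number of the $\mathcal F_h$ at scale $1/T$. For $\delta\in(0,1)$ and a large absolute constant $c_0$, put
$$\iota=\log\frac{H\mathcal N_{\mathcal F}}{\delta}+d\log(2T),\qquad C=c_0H\sqrt{(1+\dim_T(\mathcal F))\,\iota},\qquad B=H\max(2,\lambda),\qquad \epsilon=\frac{\epsilon_E}{B}.$$

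**Geometric form.** Represent a policy by the point
$$z(\pi)=(x,c)=B^{-1}\big(\mu(\pi)-\mu(\pi^E),\ \lambda\,\mathrm{Int}(\pi)\big).$$
These points form a convex subset $K$ of $Y=\{(x,c):\|x\|\le1,\ 0\le c\le1\}$. With $z^*=(x^*,c^*)=z(\pi^*)$, define the convex functions
$$\mathsf{reg}(z)=\|x-x^*\|+c^*-c,\qquad \mathsf{gap}(z)=\|x\|-\|x^*\|+c^*-c.$$
On $K$ we have $0\le\mathsf{gap}\le\mathsf{reg}\le3$. If $\bar z$ is the average of the $z(\pi^t)$, then
$$\mathrm{Regret}(T)=BT\,\mathsf{reg}(\bar z),\qquad \mathrm{Gap}(T)=BT\,\mathsf{gap}(\bar z).\tag{1}$$

**Definition 3.5 (Tie modulus).** Let
$$g(x,y)=\|x\|+\|y\|-\|x+y\|,\qquad \Delta(x,y)=\|x-y\|-\big|\|x\|-\|y\|\big|.$$
The tie modulus of the norm and its associated rate are
$$\omega(\sigma)=\sup\Big\{\Delta(x,y):\ \|x\|,\|y\|\le1,\ \ g(x,y)\le\sigma\sqrt{\|x-y\|}\Big\},$$
$$\Psi(T)=\inf_{0<\sigma\le1}\big\{T\omega(\sigma)+T\sigma+\sigma^{-2}\big\}.$$

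**Remark 3.6.** Informally, $g$ is the margin by which curvature separates two candidate optima. Resolving the tie takes about $g^{-2}$ episodes, each costing up to order $\|x-y\|$. Choosing the more curious candidate without resolving it costs about $\Delta$ per episode. Thus $\omega(\sigma)$ is the worst tie that a regret budget of $\sigma^{-2}$ cannot resolve.

## 4 Imitation Learning with Excess Curiosity (ILEC)

### 4.1 Algorithm

The learner can only center its features at $\hat\mu^E$. In episode $t$ it observes
$$\zeta^t=B^{-1}\Big(\sum_h\psi(s_h^t,a_h^t)-\hat\mu^E,\ \ \lambda\sum_h\mathcal L_h(s_h^t,a_h^t)\Big)\in Y.$$
The conditional mean of $\zeta^t$ is $v(\pi^t)$. Here $v(\pi)=z(\pi)-(\xi,0)\in Y$, and $\xi=(\hat\mu^E-\mu(\pi^E))/B$ has norm at most $\epsilon$.

**Excess curiosity module.** Algorithm 1 maintains an upper bound $b_j$ on the curiosity of $\pi^*$ and pays an extra bonus for curiosity up to that level. The weight of this bonus doubles in every phase.

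> **Algorithm 1: ILEC**
>
> **Input:** $\sigma$ with $\max(4\epsilon,\,4C/\sqrt T)\le\sigma\le1$.
>
> 1. Set $\alpha_j=2^{-j}\sigma$, $\eta_j=2^j\sigma$, $\rho_j=4^{-j}$ and $b_0=1$.
> 2. Let $M$ be the largest integer with $\alpha_M\ge\max(\sigma^2,\,4\epsilon,\,4C/\sqrt T)$.
> 3. Set $n_j=\lceil4C^2/\alpha_j^2\rceil$ for $j<M$, and $n_M=T-\sum_{j<M}n_j$.
> 4. For $j=0,\dots,M$:
>    - Let $F_j(x,c)=\|x\|-c+\eta_j(b_j-c)_+$.
>    - Run $\mathrm{Solve}(F_j,n_j)$, and let $\hat c_j$ be the last coordinate of its output.
>    - Set $b_{j+1}=\hat c_j+2\rho_j$.

**Policy optimization module.** Equip $\mathbb R^{d+1}$ with the norm $\|(x,c)\|_\oplus=\|x\|+|c|$, and let $\mathcal W$ be the dual ball of radius 2. By John's theorem, we may choose coordinates in which $\|x\|_2\le\|x\|\le\sqrt d\,\|x\|_2$. For $w\in\mathcal W$ and $f\in\prod_h\mathcal F_h$, define
$$\tilde r_h^w=\frac12-\frac H{6B}\langle w,(\psi,\lambda\mathcal L_h)\rangle\in[0,1],\qquad V_h^{w,f}(s)=\min\big\{H,\ \max_a(\tilde r_h^w+f_h)(s,a)\big\},$$
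with $V^{w,f}_{H+1}=0$. Let $\mathrm{Err}_h^t(f',V)=\sum_{i<t}\big(f'(s_h^i,a_h^i)-V(s_{h+1}^i)\big)^2$, computed from the current call only. Set $\beta=c_1H^2\iota$ for a large absolute constant $c_1$.

> **Algorithm 2: $\mathrm{Solve}(F,n)$**
>
> Set $w^1=0$. For $t=1,\dots,n$:
>
> 1. Choose $f^t$ maximizing $V_1^{w^t,f}(s_1)$ subject to, for all $h$,
>    $$\mathrm{Err}_h^t(f_h,V_{h+1}^{w^t,f})\le\inf_{f'\in\mathcal F_h}\mathrm{Err}_h^t(f',V_{h+1}^{w^t,f})+\beta.$$
> 2. Play the greedy policy for $\tilde r_h^{w^t}+f_h^t$ and observe $\zeta^t$.
> 3. Choose $y^t\in\arg\min_{y\in Y}\{F(y)-\langle w^t,y\rangle\}$.
> 4. Set $w^{t+1}=\mathrm{proj}_{\mathcal W}\big(w^t+\sqrt{d/n}\,(\zeta^t-y^t)\big)$.
>
> **Output:** $\bar\zeta=n^{-1}\sum_t\zeta^t$.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Upper bound).** Under Assumptions 3.2 and 3.3, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Gap}(T)\le15B\sigma T$ and, for every minimizer $\pi^*$,
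$$\mathrm{Regret}(T)=O\left(B\Big[T\omega(30\sigma)+T\sigma+\frac{C^2\log T+\epsilon^2T}{\sigma^2}\Big]\right).$$

**Theorem 4.2 (Lower bound).** Fix any norm. Consider the instances with four states, three actions, $H=2$, $\lambda=1$ and $\epsilon_E=0$. Suppose an algorithm has $\mathbb E\,\mathrm{Regret}(T)\le U$ and $\mathbb E\,\mathrm{Gap}(T)\le W$ on all of them, where $U\ge1$. Then
$$U\ge\frac{\Psi(T)}{300},\qquad W\ge\frac{T}{320\sqrt U}.$$

These instances satisfy Assumption 3.3 with the class of all $[-2,2]$-valued functions. For this class, $\dim_T(\mathcal F)$ and $\log\mathcal N_{\mathcal F}$ are $O(\log T)$. The next result shows that the two inequalities are the only obstructions.

**Corollary 4.3 (Optimal trade-off).** Suppose Assumptions 3.2 and 3.3 hold with $\epsilon_E\le B/\sqrt T$. For every $U\in[\Psi(T),4T]$, a suitably tuned ILEC satisfies, with probability at least $1-\delta$,
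$$\mathrm{Regret}(T)=O(BC^2\,U\log T),\qquad \mathrm{Gap}(T)=O\big(BC\,T/\sqrt U\big).$$

Taking $\delta=1/T$ gives the same bounds in expectation. Hence the minimax regret is $\Psi(T)$ up to the factor $BC^2\log T$.

**Remark 4.4 (Relation to ILDE).** Zhao et al. (2025) state a bound of $\tilde O(T^{2/3}+\epsilon_ET)$ on $\mathrm{Regret}(T)$. By Theorem 4.2 and Proposition 4.5 below, no algorithm achieves this, even for two-dimensional Euclidean reward classes. The three terms in their regret decomposition sum to $\max_r\sum_k\ell(\pi^k,r)-\sum_k\ell(\pi^*,r^k)$, where $r^k$ are the reward iterates. That quantity bounds the gap, and our results do not contradict their theorem when it is read as a bound on $\mathrm{Gap}(T)$.

**Proposition 4.5 (Rates).** The following hold, with constants that may depend on the norm.

1. If $d=1$, then $\Psi(T)\asymp T^{2/3}$. If $d\ge2$, then $\Psi(T)\ge T^{3/4}$.
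2. If the norm is strictly convex, then $\Psi(T)=o(T)$. Otherwise $\Psi(T)\asymp T$.
3. For $d\ge2$, the rates are as follows.

| Norm on features | $\omega(\sigma)$ | $\Psi(T)$ |
|---|---|---|
| $\ell_p$, $1<p\le2$ (including MMD) | $\sigma^{2/3}$ | $T^{3/4}$ |
| $\ell_p$, $2<p<\infty$ | $\sigma^{2/(2p-1)}$ | $T^{1-1/(2p)}$ |
| Sum of the $\ell_1$ and $\ell_2$ norms | $\sigma^{1/2}$ | $T^{4/5}$ |
| $\ell_1$ or $\ell_\infty$ | $1$ | $T$ |

**Remark 4.6.** Every exponent in $[3/4,1]$ occurs. The third norm has a quadratic modulus of convexity, as the Euclidean norm does, so that classical modulus does not determine the rate. Linear regret also holds when $\mathcal R$ consists of *all* $[-1,1]$-valued rewards (Appendix B). This is the total variation distance, or equivalently the Wasserstein distance for a discrete metric.

## 5 A Single-Phase Version for MMD

Corollary 4.3 requires accurate demonstrations. For the Euclidean norm, a single call to Algorithm 2 handles any demonstration error. We add a logarithmic repulsion from the demonstrations:
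$$F(x,c)=\varphi(\|x\|)-c,\qquad \varphi(\rho)=\rho-\kappa\log(1+\rho/\kappa),\qquad \kappa=\epsilon+\sqrt C\,T^{-1/4}.$$

**Theorem 5.1.** Let the norm be Euclidean. Under Assumptions 3.2 and 3.3, with probability at least $1-\delta$, $\mathrm{Solve}(F,T)$ satisfies
$$\mathrm{Regret}(T)\le23\big(B\sqrt C\,T^{3/4}+\epsilon_ET\big).$$
Conversely, for $d\ge2$, $\epsilon_E\le1$ and large $T$, every algorithm has worst-case expected regret $\Omega(T^{3/4}+\epsilon_ET)$.

## 6 Conclusion

Once curiosity moves the target away from the expert, optimizing the imitation objective and matching its optimizer become competing goals. The tie modulus of the reward class determines how well the second can be achieved, and ILEC attains the optimal trade-off between the two. Among the usual distances, MMD has the best possible rate, while total variation permits no sublinear rate.

**Limitations.** Our bounds are tight in $T$ up to logarithms, but not in the horizon or the dimensions. They concern finite-dimensional reward classes, and the lower bound takes the worst feature map for the given norm. The dependence on $\epsilon_E$ is shown to be sharp only for MMD. Algorithm 2 need not be computationally efficient.

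## A Proof of Theorem 4.1

We begin with the guarantee for the inner solver, whose proof follows standard lines.

**Lemma A.1.** Let $F$ be convex and 2-Lipschitz for $\|\cdot\|_\oplus$, and let $n\le T$. Let $\bar v$ be the average of $v(\pi^t)$ during $\mathrm{Solve}(F,n)$. With probability at least $1-\delta/T$,
$$F(\bar v)\le\inf_\pi F(v(\pi))+C/\sqrt n,\qquad \|\bar\zeta-\bar v\|_\oplus\le C/\sqrt n.$$

*Proof.* We use three concentration events, each with failure probability $\delta/(3T)$. Write $o_h^i=(s_h^i,a_h^i)$.

*Regression.* Fix $h$, $f'\in\mathcal F_h$ and $V:\mathcal S\to[-H,H]$. Put $e_i=(f'-\mathbb P_hV)(o_h^i)$ and $\nu_i=V(s_{h+1}^i)-\mathbb P_hV(o_h^i)$. Then
$$\mathrm{Err}_h^t(f',V)-\mathrm{Err}_h^t(\mathbb P_hV,V)=\sum_{i<t}e_i^2-2\sum_{i<t}e_i\nu_i.$$
The $\nu_i$ are conditionally $H$-sub-Gaussian. Apply Lemma E.1 with a union bound over $h$, over $1/T$-covers of $\mathcal F_h$ and $\mathcal F_{h+1}$, and over a $2/T$-net of $\mathcal W$ of size at most $(3T)^{d+1}$. Passing to these covers changes each sum by $O(H)$. Hence, for all $t,h,f'$ and all $V$ of the form $V_{h+1}^{w,f}$,
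$$\mathrm{Err}_h^t(f',V)-\mathrm{Err}_h^t(\mathbb P_hV,V)\ge\tfrac12\sum_{i<t}(f'-\mathbb P_hV)^2(o_h^i)-\beta.\tag{2}$$

*Optimism.* Let $V^\circ$ be the optimal value function for $\tilde r^{w^t}$, and let $f_h^\circ=\mathbb P_hV_{h+1}^\circ\in\mathcal F_h$. Then $V^{w^t,f^\circ}=V^\circ$, and (2) shows that $f^\circ$ is feasible. Writing $V^t=V^{w^t,f^t}$, we get $V_1^t(s_1)\ge J(\pi,\tilde r^{w^t})$ for all $\pi$.

Feasibility of $f^t$ and (2) give $\sum_{i<t}(f_h^t-\mathbb P_hV_{h+1}^t)^2(o_h^i)\le4\beta$. Both functions lie in $\mathcal F_h$, and $\beta\ge H^2$. Therefore
$$|f_h^t-\mathbb P_hV_{h+1}^t|(o_h^t)\le\sqrt{5\beta}\,\min(1,D_{h,t}).$$
Because the policy is greedy, telescoping yields
$$V_1^t(s_1)-\sum_h\tilde r_h^{w^t}(o_h^t)\le\sum_h(f_h^t-\mathbb P_hV_{h+1}^t)(o_h^t)+\sum_h\big[\mathbb P_hV_{h+1}^t(o_h^t)-V_{h+1}^t(s_{h+1}^t)\big].$$
Summed over $t$, the first term on the right is at most $H\sqrt{5\beta n\dim_T(\mathcal F)}$ by Cauchy–Schwarz. The second is $O(H\sqrt{nH\iota})$ by Azuma–Hoeffding. Also,
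$$J(\pi,\tilde r^{w^t})-\sum_h\tilde r_h^{w^t}(o_h^t)=\tfrac H6\langle w^t,\zeta^t-v(\pi)\rangle.$$
Thus, for all $\pi$,
$$\sum_t\langle w^t,\zeta^t-v(\pi)\rangle\le R:=O\Big(H\sqrt{n(1+\dim_T(\mathcal F))\iota}\Big).\tag{3}$$

*Dual update.* The choice of $y^t$ gives $F(y^t)+\langle w^t,v(\pi)-y^t\rangle\le F(v(\pi))$. Let $\bar y$ be the average of the $y^t$. Summing, adding (3) and using convexity, we obtain
$$nF(\bar y)+\sum_t\langle w^t,\zeta^t-y^t\rangle\le nF(v(\pi))+R.$$
The Euclidean diameters of $\mathcal W$ and $Y$ are $O(\sqrt d)$ and $O(1)$. By Lemma E.2, the sum on the left is at least $2n\|\bar\zeta-\bar y\|_\oplus-O(\sqrt{dn})$. Since $F$ is 2-Lipschitz, it follows that $F(\bar\zeta)\le F(v(\pi))+R/n+O(\sqrt{d/n})$.

Finally, apply Azuma–Hoeffding on a $1/2$-net of the dual unit ball, which has at most $5^{d+1}$ points. This gives $\|\bar\zeta-\bar v\|_\oplus=O(\sqrt{\iota/n})$. Both claims follow for large $c_0$. ∎

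We next check the schedule of Algorithm 1. For $j\le M$, we have $\eta_j=\sigma^2/\alpha_j\le1$. So $F_j$ is 2-Lipschitz and $\alpha_j=\eta_j\rho_j\le\rho_j$. For $j<M$, we have $n_j\le5C^2/\alpha_j^2$, and these lengths sum to at most $5C^2/(3\alpha_M^2)\le5T/48$. Thus $n_M\ge T/4\ge4C^2/\alpha_M^2$. In every phase, therefore, $C/\sqrt{n_j}+2\epsilon\le\alpha_j$.

There are at most $T$ phases, so Lemma A.1 holds in all of them with probability at least $1-\delta$. We work on this event. Let $z_j=(x_j,c_j)\in K$ be the average of $z(\pi^t)$ in phase $j$. Since $|F_j(v(\pi))-F_j(z(\pi))|\le\epsilon$, every $z=(x,c)\in K$ satisfies
$$\mathsf{gap}(z_j)+\eta_j(b_j-c_j)_+\le\mathsf{gap}(z)+\eta_j(b_j-c)_++\alpha_j.\tag{4}$$
Moreover, $|\hat c_j-c_j|\le\rho_j$, so
$$c_j+\rho_j\le b_{j+1}\le c_j+3\rho_j.\tag{5}$$

The key fact is that each phase retains the guarantees of all earlier phases, although its own penalty is larger.

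**Lemma A.2.** For all $0\le i\le j\le M$,
$$c_j\ge c^*-\rho_j,\qquad \mathsf{gap}(z_j)\le\eta_i(c_j-c^*)+14\alpha_i.$$

*Proof.* We show by induction that $b_j\ge c^*$. This holds for $j=0$. If it holds for $j$, then (4) with $z=z^*$ gives
$$0\le\mathsf{gap}(z_j)\le\eta_j(c_j-c^*)+\alpha_j.\tag{6}$$
Hence $c_j\ge c^*-\rho_j$, and (5) gives $b_{j+1}\ge c^*$.

Now fix $i$ and let $P_j=\mathsf{gap}(z_j)-\eta_i(c_j-c^*)$. By (6), $P_i\le\alpha_i$. For $j>i$, (5) and $\eta_j\ge\eta_i$ imply
$$\eta_j(b_j-c_j)_+\ge\eta_i(c_{j-1}-c_j),\qquad \eta_j(b_j-c_{j-1})_+\le3\eta_j\rho_{j-1}=12\alpha_j.$$
So (4) with $z=z_{j-1}$ yields $P_j\le P_{j-1}+13\alpha_j$. The claim follows from $\sum_{j>i}\alpha_j\le\alpha_i$. ∎

**Lemma A.3.** In every phase, $\mathsf{gap}(z_j)\le15\sigma$ and $\mathsf{reg}(z_j)\le\omega(30\sigma)+15\sigma+3\rho_j$.

*Proof.* Let $m=\|x_j-x^*\|\le2$. Since $\mathsf{gap}(z_j)\ge0$,
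$$c_j-c^*\le\|x_j\|-\|x^*\|\le\min(m,1).$$
Let $i\le j$ be the largest index with $\rho_i\ge\min(m,1)$. It exists because $\rho_0=1$. Lemma A.2 gives $\mathsf{gap}(z_j)\le15\alpha_i\le15\sigma$.

If $i=j$, then $m\le2\rho_j$ and $c^*-c_j\le\rho_j$, so $\mathsf{reg}(z_j)\le3\rho_j$.

If $i<j$, then $\rho_i<4m$, so $\alpha_i=\sigma\sqrt{\rho_i}\le2\sigma\sqrt m$. The midpoint of $z_j$ and $z^*$ lies in $K$, and therefore
$$0\le2\,\mathsf{gap}\Big(\frac{z_j+z^*}2\Big)=\mathsf{gap}(z_j)-g(x_j,x^*).$$
Thus $g(x_j,x^*)\le30\sigma\sqrt m$, which implies $\Delta(x_j,x^*)\le\omega(30\sigma)$. Since $\|x_j\|-\|x^*\|=\mathsf{gap}(z_j)+c_j-c^*$, we conclude that
$$\mathsf{reg}(z_j)\le\omega(30\sigma)+\mathsf{gap}(z_j)+|c_j-c^*|+c^*-c_j\le\omega(30\sigma)+15\sigma+2\rho_j.\qquad∎$$

**Proof of Theorem 4.1.** By (1), convexity and Lemma A.3, we have $\mathrm{Gap}(T)\le15B\sigma T$ and
$$\mathrm{Regret}(T)/B\le T\omega(30\sigma)+15\sigma T+3\sum_{j=0}^Mn_j\rho_j.$$
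For $j<M$ we have $n_j\rho_j\le5C^2/\sigma^2$, and $4^M=\sigma^2/\alpha_M^2\le T$. By maximality of $M$,
$$n_M\rho_M\le T\alpha_M^2/\sigma^2\le4\sigma^2T+64(\epsilon^2T+C^2)/\sigma^2.$$
Adding these bounds proves the theorem. ∎

**Proof of Corollary 4.3.** Choose $\sigma_0\le1$ with $T\omega(\sigma_0)+T\sigma_0+\sigma_0^{-2}\le2U$. Put $\sigma=1/(30\sqrt{2U})$, so that $30\sigma\le\sigma_0$. If $\sigma\ge4C/\sqrt T$, then Theorem 4.1 and monotonicity of $\omega$ give both claims.

Otherwise $T=O(C^2U)$, and the trivial bound $3BT$ suffices for the regret. Running ILEC with $\sigma=4C/\sqrt T$ gives a gap of $O(BC\sqrt T)=O(BCT/\sqrt U)$. If this $\sigma$ exceeds 1, any sequence of policies satisfies both bounds. ∎

## B Proof of Theorem 4.2

**Construction.** The states are $s_1,s_E,s_{\rm far},s_{\rm near}$, and the actions are $a_E,a_0,a_1$.

- From $s_1$, action $a_E$ leads to $s_E$.
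- From $s_1$, action $a_i$ leads to $s_{\rm far}$ with probability $p_i$, and to $s_{\rm near}$ otherwise.
- The states $s_E$ and $s_{\rm far}$ are absorbing, and $s_{\rm near}$ always leads to $s_E$.

The expert always plays $a_E$, so one demonstration gives $\epsilon_E=0$. We use constant next-state predictors and the loss $\mathbf 1\{\hat s\ne s'\}$, so the fitted model predicts $s_E$. The curiosity reward is then 1 at $(s_1,a_0)$, at $(s_1,a_1)$ and at $s_{\rm far}$, and 0 elsewhere. In particular, it does not reveal $p_0$ or $p_1$. We have $\mathrm{Int}(a_i)=1+p_i$ and $\mathrm{Int}(a_E)=0$.

Take distinct $x,y$ with $\|y\|\le\|x\|\le1$, and let $m=\|x-y\|$. Take $\gamma$ with $4g(x,y)<\gamma\le1$. Define two instances, labelled $+$ and $-$, by
$$\psi(s_1,a_0)=\frac{3x+y}{16},\qquad p_0=\frac38+\frac{3\|x\|+\|y\|}{16},$$
$$\psi(s_1,a_1)=\frac{x+3y}{16},\qquad p_1^\pm=\frac38+\frac{\|x\|+3\|y\|}{16}\pm\frac\gamma8.$$
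All other features are zero. The probabilities $p_0$ and $p_1^\pm$ lie in $[1/4,3/4]$. Let $\bar q$ be the average over $t$ of the probability that $\pi^t$ plays $a_1$ at $s_1$.

**Lemma B.1.** In the two instances,
$$\mathrm{Regret}_-\ge T\bar q\,m/8,\qquad \mathrm{Regret}_+\ge T(1-\bar q)\,\Delta(x,y)/8.$$
If $y=0$, then also $\mathrm{Gap}_-\ge T\bar q\gamma/8$ and $\mathrm{Gap}_+\ge T(1-\bar q)\gamma/8$.

*Proof.* Replacing $a_E$ by $a_0$ at $s_1$ strictly decreases $\ell(\cdot,r)$ for every $r$. So $\pi^*$ avoids $a_E$ there, and for lower bounds on the loss we may count $a_E$ as $a_0$.

A policy that plays $a_1$ with probability $q$, and $a_0$ otherwise, has worst-case loss
$$-\frac{11}8-\frac14\,k\Big(\frac14+\frac q2\Big)\mp\frac{\gamma q}8,\qquad\text{where } k(u)=(1-u)\|x\|+u\|y\|-\|(1-u)x+uy\|.$$
The function $k$ is concave and nonnegative on $[0,1]$, and $k(u)+k(1-u)\le2k(1/2)=g$. Hence $0\le k\le g$, and $k$ is $4g$-Lipschitz on $[1/4,3/4]$. Since $\gamma>4g$, the optimum is $q=0$ in instance $-$ and $q=1$ in instance $+$.

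The two features are at distance $m/8$, and $p_0-p_1^\pm=(\|x\|-\|y\|\mp\gamma)/8$. Therefore
$$\mathrm{Regret}_-\ge T\bar q\,\frac{m+\|x\|-\|y\|+\gamma}8,\qquad \mathrm{Regret}_+\ge T(1-\bar q)\,\frac{m-\|x\|+\|y\|+\gamma}8.$$
If $y=0$, then $k\equiv0$, which gives the claims about the gap. ∎

**Proof of Theorem 4.2.** Set $\sigma=1/(9\sqrt U)$. Take any pair as above with $g(x,y)\le\sigma\sqrt m$, and set $\gamma=5\sigma\sqrt m$. Then $4g<\gamma<1$.

By Lemma B.1, the expected number of plays of $a_1$ at $s_1$ in instance $-$ is at most $8U/m$. The instances differ only in the outcome of this action, and
$$\mathrm{kl}(p_1^-,p_1^+)\le\frac{(\gamma/4)^2}{p_1^+(1-p_1^+)}\le\frac{\gamma^2}3.$$
By the chain rule, the KL divergence between the two laws of the interaction is at most $8U\gamma^2/(3m)=200/243<1$. Lemma E.3, applied to the event $\{\bar q\ge1/2\}$, gives
$$\mathbb E_-[\bar q]+\mathbb E_+[1-\bar q]\ge\frac1{4e}.\tag{7}$$

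Since $m\ge\Delta(x,y)$, Lemma B.1 and (7) imply $2U\ge T\Delta(x,y)/(32e)$. Taking the supremum over pairs gives $T\omega(\sigma)\le64eU$.

Now take $\|x\|=1$ and $y=0$. Because the regret is at least the gap, Lemma B.1 and (7) give
$$\min(U,W)\ge\frac{5\sigma T}{64e}\ge\frac T{320\sqrt U}.$$
Finally, $\Psi(T)\le T\omega(\sigma)+T\sigma+\sigma^{-2}\le(64e+64e/5+81)U\le300U$. ∎

**Total variation (Remark 4.6).** Use the same MDP with all $[-1,1]$-valued rewards. Set $\lambda=4$, $p_0=1/2$ and $p_1^\pm=1/2\pm1/(8\sqrt T)$. A policy that plays $a_i$ with probability $q_i$ is at distance at least $4(q_0+q_1)$ from the expert, with equality when $q_0+q_1=1$. Its worst-case loss is therefore at least $-4(q_0p_0+q_1p_1)$, with equality in that case. So $\pi^*$ plays the action $a^*$ with the larger $p_i$.

The reward $\mathbf 1\{(s,a)=(s_1,a^*)\}$ shows that the regret is at least the total probability of not playing $a^*$. The KL divergence between the two instances is at most $1/3$. By (7), one of them has expected regret at least $T/(8e)$.

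## C Proof of Proposition 4.5

If $\omega(\sigma)\asymp\sigma^\nu$ with $0<\nu\le1$, then $\Psi(T)\asymp T^{2/(2+\nu)}$. It therefore suffices to estimate $\omega$. Write $m=\|x-y\|$ throughout.

**Part 1.** For $d=1$, we have $\Delta=g$. Thus $\omega(\sigma)\le\sqrt2\,\sigma$ and $\Psi(T)\asymp T^{2/3}$.

For $d\ge2$, Lemma E.4(a) gives unit vectors with $\Delta=m=\sigma^{2/3}$ and $g\le m^2=\sigma\sqrt m$. So $\omega(\sigma)\ge\sigma^{2/3}$. It remains to note that $\max(T\sigma^{2/3},\sigma^{-2})\ge T^{3/4}$.

**Part 2.** If the norm is not strictly convex, some distinct unit vectors have $g=0$. Then $\omega$ is bounded below by their distance. This covers $\ell_1$ and $\ell_\infty$.

If the norm is strictly convex, then $g=0$ forces $x$ and $y$ onto a common ray, where $\Delta=0$. By compactness, $\omega(\sigma)\to0$ as $\sigma\to0$, and so $\Psi(T)=o(T)$.

**Part 3, $\ell_p$ norms.** Let $q=\max(p,2)$. We claim that, on the unit ball,
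$$m\,\Delta\lesssim g^{2/q}.\tag{8}$$
The claim is trivial if either vector is zero. Otherwise write $x=au$ and $y=bv$, with unit vectors $u,v$ and $1\ge a\ge b>0$. Set $s=a-b$ and $w=v-u$. The identities $x+y=su+b(u+v)$ and $x-y=su-bw$ give $g\ge b\,g(u,v)$ and $\Delta\le b\|w\|$. By Lemma E.4(b),
$$\Delta^2\le b\|w\|^2\le(b\|w\|^q)^{2/q}\lesssim g^{2/q}.\tag{9}$$
As $m\Delta=\Delta^2+s\Delta$, it remains to bound $s\Delta$ when $s>0$.

Let $N=\|\cdot\|^{\min(p,2)}$ and $R(w')=N(u+w')-N(u)-\langle\nabla N(u),w'\rangle$. Put $\tau=b/s$, so that $s^2(\tau+\tau^2)=ab\le b$. Since $N(u+w)=N(u)=1$ and $\|u-\tau w\|=m/s\ge1$,
$$\Delta/s\le N(u-\tau w)-1=\tau R(w)+R(-\tau w).\tag{10}$$
For $p\ge2$, Lemma E.4(b) gives $R(w')\le(p-1)\|w'\|^2$. Then $s\Delta\lesssim b\|w\|^2$, and (9) proves (8).

For $p<2$, let $Q(w)=\sum_iw_i^2(|u_i|+|w_i|)^{p-2}$, omitting terms with $w_i=0$. We use three facts.

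- $R\lesssim Q$. In a coordinate with $|w_i|\le|u_i|/2$, this is Taylor's theorem. In any other coordinate, the contribution to $R$ is $O(|w_i|^p)$ and the contribution to $Q$ is of order $|w_i|^p$.
- $Q(-\tau w)\le\max(\tau^p,\tau^2)\,Q(w)\le(\tau+\tau^2)\,Q(w)$, directly from the definition.
- $Q(w)\lesssim1-\|(u+v)/2\|^p\le g(u,v)$. Indeed, $|\cdot|^p$ has second derivative at least $p(p-1)(|u_i|+|w_i|)^{p-2}$ between $u_i$ and $v_i$.

With (10), these give $s\Delta\lesssim b\,g(u,v)\le g$, which proves (8).

If $g\le\sigma\sqrt m$, then (8) and $\Delta\le m$ give $\Delta^{2-1/q}\lesssim\sigma^{2/q}$. Hence $\omega(\sigma)\lesssim\sigma^{2/(2q-1)}$.

For $p\le2$, Part 1 gives the matching lower bound. For $p>2$, take $x,y=((1-\tau^p)^{1/p},\pm\tau,0,\dots,0)$. Then $\Delta=m=2\tau$ and $g\le2\tau^p$, so some $\tau\asymp\sigma^{2/(2p-1)}$ is admissible.

**Part 3, the sum norm.** Take $x=(1/2,0,\dots,0)$ and $y=(1/4,\tau,0,\dots,0)$ with $0<\tau\le1/8$. Then $\|x\|=1$ and $m=\|y\|\in[1/2+\tau,1]$. Also $\Delta\ge2\tau$ and $g\le2\tau^2$. Thus $\omega(\sigma)\gtrsim\sqrt\sigma$.

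Conversely, $g$ dominates its Euclidean counterpart. Suppose $0<\|y\|_2\le\|x\|_2$, and put $y'=(\|y\|_2/\|x\|_2)\,x$. Inequality (9) for $p=2$ gives $\|y-y'\|_2^2\lesssim g$. Since $\Delta(x,y')=0$,
$$\Delta(x,y)\le2\|y-y'\|\lesssim\sqrt g.$$
So $\omega(\sigma)\lesssim\sqrt\sigma$. For unit vectors, the same inequality gives the quadratic modulus of convexity claimed in Remark 4.6. ∎

## D Proof of Theorem 5.1

**Upper bound.** By (1), we must show that the average point $\bar z=(x,c)$ has $\mathsf{reg}(\bar z)\le23\kappa$. We may assume $\kappa\le1$. The function $\varphi$ is convex, increasing and 1-Lipschitz, and $C/\sqrt T\le\kappa^2$. So Lemma A.1 gives
$$\varphi(\|x-\xi\|)-c\le\varphi(\|x'-\xi\|)-c'+\kappa^2\qquad\text{for all }(x',c')\in K.\tag{11}$$
Write
$$y^*=x^*-\xi,\qquad \rho=\|x-\xi\|,\qquad \rho^*=\|y^*\|\le1,\qquad \tau=\rho-\rho^*,\qquad w=x-x^*.$$

Applying (11) at the midpoint of $\bar z$ and $z^*$ yields
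$$c^*-c\le2\varphi\Big(\frac{\rho+\rho^*}2\Big)-2\varphi(\rho)+2\kappa^2\le-\tau+2\kappa\log2+2\kappa^2.$$
Therefore
$$\mathsf{reg}(\bar z)\le\|w\|-\tau+4\kappa.\tag{12}$$

There is a unit vector $\theta$ with $x^*=\|x^*\|\theta$ and $c-c^*\le\langle\theta,w\rangle$. If $x^*\ne0$, this is first-order optimality of $z^*$. If $x^*=0$, choose $\theta$ with $\langle\theta,w\rangle=\|w\|$ and use $\mathsf{gap}(\bar z)\ge0$.

Applying (11) at $z^*$ and using convexity gives $c-c^*\ge\varphi'(\rho^*)\tau-\kappa^2$. Since $\varphi'(\rho^*)=\rho^*/(\rho^*+\kappa)$,
$$\rho^*\tau\le(\rho^*+\kappa)\langle\theta,w\rangle+2\kappa^2.\tag{13}$$

Let $\chi=\rho^*\theta-y^*=(\rho^*-\|x^*\|)\theta+\xi$. Then $\|\chi\|\le2\kappa$ and $\|\chi\|^2=2\rho^*\langle\theta,\chi\rangle$. It follows that $(\rho^*+\kappa)\langle\theta,\chi\rangle\le4\kappa^2$. Also,
$$\langle\theta,w\rangle\le\rho-\langle\theta,y^*\rangle=\tau+\langle\theta,\chi\rangle.$$
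Substituting into (13) gives $\tau\ge-6\kappa$.

Next, expand $\rho^2=\|y^*+w\|^2$ and use (13) again:
$$\|w\|^2=\tau^2+2\rho^*\tau-2\langle y^*,w\rangle\le\tau^2+2\langle\chi+\kappa\theta,w\rangle+4\kappa^2\le\tau^2+6\kappa\|w\|+4\kappa^2.$$
Hence $\|w\|\le|\tau|+7\kappa$. By (12), $\mathsf{reg}(\bar z)\le|\tau|-\tau+11\kappa\le23\kappa$.

**Lower bound.** The term $T^{3/4}$ follows from Theorem 4.2 and Proposition 4.5.

For the other term, take $H=1$, one state, zero curiosity, and two actions whose features are opposite unit vectors. The demonstrations contain only the first action. The expert plays the second action with probability either $0$ or $\epsilon_E/2$. Both cases satisfy Assumption 3.2, and they give the learner identical information. In each case $\mu(\pi^*)=\mu(\pi^E)$, and the two targets are at distance $\epsilon_E$. By the triangle inequality, one case has expected regret at least $\epsilon_ET/2$. ∎

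## E Auxiliary Lemmas

**Lemma E.1 (Exponential supermartingale bound).** Let $e_i$ be predictable, and let $\nu_i$ be conditionally centered and $H$-sub-Gaussian. With probability at least $1-\delta'$, for all $t$,
$$\sum_{i<t}e_i\nu_i\le\tfrac14\sum_{i<t}e_i^2+2H^2\log(1/\delta').$$
This is Ville's inequality for $\exp\sum_i\big(e_i\nu_i/(2H^2)-e_i^2/(8H^2)\big)$.

**Lemma E.2 (Zinkevich, 2003).** Run projected gradient ascent with step size $\eta$ on a compact convex set of Euclidean diameter $D$. For $n$ linear gains with gradients of norm at most $L$, its regret is at most $D^2/(2\eta)+\eta nL^2/2$.

**Lemma E.3 (Bretagnolle–Huber; see Lattimore & Szepesvári, 2020).** For probability measures $P,Q$ and any event $A$,
$$P(A)+Q(A^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|Q)).$$

**Lemma E.4 (Geometry of norms).**

(a) (Nordlander, 1960.) In a normed space of finite dimension at least two, for each $m\in(0,2)$ there are unit vectors $u,v$ with $\|u-v\|=m$ and $\|u+v\|\ge\sqrt{4-m^2}$.

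(b) (See Ball et al., 1994.) For $1<p<\infty$ there is $c_p>0$ such that all unit vectors $u,v$ of $\ell_p$ satisfy
$$2-\|u+v\|_p\ge c_p\|u-v\|_p^{\max(p,2)}.$$
For $p\ge2$, the function $N=\|\cdot\|_p^2$ satisfies $N(u+w)\le N(u)+\langle\nabla N(u),w\rangle+(p-1)\|w\|_p^2$.
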